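\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{Proof}[1][]{\par\medskip\noindent{\bf Proof#1.}}{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Wavg}{\mathcal{W}_{\mathrm{avg}}}
\newcommand{\Wmax}{\mathcal{W}_{\max}}
\newcommand{\SO}{\texttt{SAROS}}
\newcommand{\FR}{\texttt{FRESCO}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sequential Learning with Frozen User Embeddings:\\ The Optimal Norm Overhead for Convex Losses Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system trained in one pass, user by user, must fix the embedding of each user before it sees the next. We determine the cost of this restriction for $M$ items and a known number of users, who arrive in any order with differentiable losses that are convex in the scores. We give a deterministic algorithm that solves only convex subproblems. Its factorization has norm $O(R\log M/\sqrt{\varepsilon})$, and it serves all but an $\varepsilon$ fraction of the users at least as well as any given factorization of norm $R$. No user does worse than with zero scores. For least-squares losses this overhead is optimal when $\varepsilon\ge M^{-1/2}$, even among learners that retrain all item embeddings at the end. For the pairwise logistic ranking loss, on sequences fixed in advance, a randomized variant of dimension $O(R^2\log^5M/\varepsilon^2)$ has expected loss within $\varepsilon$ of the global minimum over models of max-norm $R$. Extra dimensions are necessary in the worst case, even on rank-one data. Ranking better than chance by a constant requires dimension $\Omega(\log M/\log\log M)$, and fitting least-squares losses exactly requires dimension $M$.
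\end{abstract}

\section{Introduction}

Recommender Systems (RS) learn from logs of clicks that are often too large to be revisited. The standard model represents each user and each item by a vector, and fits their dot products with a pairwise ranking loss \cite{bpr}. Burashnikova, Maximov and Amini \cite{saros} proposed to train this model sequentially. Their algorithm, \SO, processes one user at a time, over blocks of skipped items followed by a click. To limit the influence of bots, it discards users whose activity is abnormal.

The aim of that work is to reach the minimum of the global ranking loss in a single robust pass. Its analysis addresses this aim for i.i.d.\ data and a loss that is convex in all the parameters. The factorized loss is not convex, and the analysis does not cover bots. There is also a difficulty specific to this way of training: \emph{the vector of a user is updated only while that user is present}. It is chosen when little may be known about the items, yet it must work with the item vectors obtained at the end of the pass.

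In this paper, we ask whether any algorithm can succeed under this constraint. There are $M$ items, and the number of users is known. Users arrive in any order, and each has a differentiable loss that is convex in his or her scores. We prove the following.
\begin{itemize}
\item A deterministic algorithm, called \FR{} (FRozen Embeddings with Shared COlumns), matches any model of norm $R$ \emph{on each individual user}, except for an $\varepsilon$ fraction of them. Its own norm is $O(R\log M/\sqrt\varepsilon)$. Any of the users may be adaptive bots (Theorem~\ref{thm:main}).
\item For the pairwise logistic loss and a sequence fixed in advance, a randomized variant comes within $\varepsilon$, in expectation, of the global minimum over models of max-norm $R$. Its dimension is $O(R^2\log^5M/\varepsilon^2)$ (Theorem~\ref{thm:dim}).
\item The factor $\log M$ is necessary for noiseless least-squares losses of rank two. This holds for every learner that freezes user vectors, whatever it does with the item vectors (Theorem~\ref{thm:norm}).
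\item The dimension of the best model cannot be kept. In the worst case, rank-one data require dimension $\Omega(\log M/\log\log M)$ for non-trivial ranking, and dimension $M$ for an exact least-squares fit (Theorem~\ref{thm:rank}).
\end{itemize}

Section~\ref{sec:soa} reviews earlier work. Section~\ref{sec:frame} defines the problem and the algorithm. Sections~\ref{sec:analysis} and~\ref{sec:lower} state the upper and the lower bounds, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\section{Related work}\label{sec:soa}

A first line of work studies gradient methods on the factorized loss. The analysis of \SO{} was extended in \cite{saros2} to stationary points of non-convex losses, and to global minima under a Polyak--\L ojasiewicz condition. Jin, Kakade and Netrapalli \cite{jkn} prove convergence from a warm start, for uniformly sampled entries of an incoherent matrix. For arbitrary sequences, Hazan, Kale and Shalev-Shwartz \cite{hks} obtain near-optimal regret. Regret evaluates each prediction when it is made, so it does not provide one final model that serves the earlier users.

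A second line of work makes embeddings irrevocable when rows are \emph{fully observed}. It includes online PCA \cite{bgkl} and the recent work of Nikolov, Tang and Ullman \cite{ntu}, which is the closest to ours. Given a bound on the max-norm, they factorize a matrix row by row with overhead $O(\log^3M)$, only ever appending coordinates. Our algorithm also appends coordinates. In our problem, however, there is no row to reproduce. A user reveals only a loss, which may involve few items, and no single model need be good for all users. Our lower bounds also cover learners that are not restricted to appending.

Frozen user vectors correspond to frozen task heads in continual learning. For noiseless linear regression tasks with isotropic or well-conditioned inputs, Peng and Risteski \cite{pr} show that the true number of features suffices. They find an obstruction for non-linear features. Theorems~\ref{thm:norm} and~\ref{thm:rank} give obstructions for linear features once the input covariances may be singular, as they are when a user sees only part of a catalog.

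Several of our tools are borrowed. The item update is a matrix form of the multiplicative rule for online covering \cite{bn}. Lemma~\ref{lem:potential} is a variant of a matrix inequality of Xie, Wang, Wu and Li \cite{xwwl}, and we include a short proof of it. Our passage from average to maximal item norms follows the plan of \cite{ntu}, and uses the dyadic decomposition of \cite{dnpr} and random projection \cite{av}. Giving users equal budgets is inspired by the core in participatory budgeting \cite{fgm}. The lower bounds use the Hilbert matrix, as in the study of triangular truncation \cite{kp}, and a merging tree, as in online coloring \cite{bean}.

\section{Problem Setting and Framework}\label{sec:frame}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. There are $N$ users and $M\ge2$ items. A model consists of user vectors $U_u$ and of a matrix $V$ whose rows $V_i$ are the item vectors. The scores of user $u$ form the vector $VU_u\in\R^M$. Vectors of different lengths are padded with zeros.

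User $u$ is described by a loss $f_u:\R^M\to\R$. A \emph{sequential learner} knows $N$ and $M$, and may be randomized. After seeing $f_1,\dots,f_u$, it outputs $U_u$, which it can never change. After the last user it outputs $V$, which may depend on all the data. The learner has \emph{dimension} $k$ if all these vectors lie in $\R^k$. One pass of \SO{} is a sequential learner.

\subsection{Learning Objective}

Our main example is the pairwise logistic loss
\begin{equation}\label{eq:rank}
f_u(w)=\sum_{i,i'}\pi_u(i,i')\,\ln\bigl(1+e^{-(w_i-w_{i'})}\bigr),
\end{equation}
where $\pi_u$ is a probability distribution over pairs of a clicked item $i$ and a skipped item $i'$. This covers both the all-pairs loss and the average of the block losses of \cite{saros}. For a score matrix $W\in\R^{N\times M}$ with rows $W_u$, the global loss is $\Loss(W)=\frac1N\sum_uf_u(W_u)$. The global loss of the learner is $\widehat\Loss=\frac1N\sum_uf_u(VU_u)$.

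We regularize by constraints in place of ridge penalties. Let $\Wavg(R)$ be the set of matrices with rows $W_u=V^*U_u^*$, in any dimension, such that
\[
\max_u\|U^*_u\|\le R,\qquad \frac1M\sum_i\|V^*_i\|^2\le1 .
\]
Requiring $\max_i\|V_i^*\|\le1$ gives the max-norm ball $\Wmax(R)\subseteq\Wavg(R)$. Every matrix of rank $r$ with entries in $[-\tau,\tau]$ belongs to $\Wmax(\tau\sqrt r)$ \cite{lmss}.

We call $u$ an \emph{exception for $W$} if $f_u(VU_u)>f_u(W_u)$. The objective is to have few exceptions for every $W$ at once. This criterion does not depend on the scale of each loss, so a user cannot gain weight by clicking more.

\subsection{Algorithm \FR}

The pseudo-code is given below. Each user is first fitted with the current item vectors. The user then buys a new column of $V$, which is shared with all later users. Every user has the same budget $M/N$ of squared norm, spent over $m$ rounds. There is a single round when $N\ge M$.

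\begin{algorithm}[ht]
\caption{\FR: FRozen Embeddings with Shared COlumns}
\begin{algorithmic}
\State {\bf Input:} number of users $N$, radius $\rho>0$
\State $m\gets\lceil M/N\rceil$, \quad $c\gets M/(Nm)$, \quad $V\gets I_M$
\For{$u=1,\dots,N$}
  \For{$m$ rounds}
    \State $U\gets$ a point of $\argmin_{\|U\|\le\rho}f_u(VU)$, \quad $g\gets\nabla f_u(VU)$
    \State {\bf if} $g=0$ {\bf then} end the rounds of user $u$
    \State $h\gets\sqrt c\;g/\|V^\top g\|$
    \State append the column $(VV^\top)^{1/2}h$ to $V$
  \EndFor
  \State output as $U_u$ the vector $U$ of the round with the smallest loss
\EndFor
\State {\bf Return:} $V$
\end{algorithmic}
\end{algorithm}

Appending a column leaves the scores of earlier users unchanged. The factor $(VV^\top)^{1/2}$ makes a direction grow geometrically when many users ask for it. We assume throughout that the convex subproblems are solved exactly.

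\section{Analysis}\label{sec:analysis}

The analysis uses no distribution over users or items. Its only hypothesis is the following.

\begin{assumption}\label{asm}
Each $f_u$ is convex and differentiable as a function of the score vector.
\end{assumption}

The loss \eqref{eq:rank} satisfies this assumption, although it is not convex in $(U,V)$. Our main result bounds the number of exceptions.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, for every sequence of losses, even one chosen adaptively, \FR{} returns a model such that
\begin{enumerate}
\item[(i)] $\|U_u\|\le\rho$ for all $u$, and $\|V\|_F^2\le2M$;
\item[(ii)] $f_u(VU_u)\le f_u(0)$ for all $u$;
\item[(iii)] for all $R>0$ and all $W\in\Wavg(R)$,
\[
\#\{u:\ f_u(VU_u)>f_u(W_u)\}\ \le\ \frac{3R^2\ln^2(2M)}{\rho^2}\,N .
\]
\end{enumerate}
\end{theorem}

With $\rho=R\ln(2M)\sqrt{3/\varepsilon}$ there are at most $\varepsilon N$ exceptions. Suppose that only a fraction $\theta$ of the users is honest, and let $W$ be the model of $\Wavg(R)$ that is best for them alone. Then all but a fraction $\varepsilon/\theta$ of the honest users do at least as well as under $W$. This holds wherever the bots are placed and whatever they click.

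The model of Theorem~\ref{thm:main} may have up to $N+2M$ coordinates. For the ranking loss, a variant works in a dimension that is fixed beforehand and independent of $N$.

\begin{theorem}\label{thm:dim}
Let $R>0$, $\varepsilon\in(0,1)$ and $D=\lceil\log_2(M+1)\rceil$. There is a randomized sequential learner of dimension
\[
k=\bigl\lceil 48\,D(D+1)^2\ln^2(2M)\,R^2/\varepsilon^2\bigr\rceil
\]
with the following property. For every sequence of losses of the form \eqref{eq:rank} fixed in advance, and every $W\in\Wmax(R)$, all but $\varepsilon N$ users satisfy $\E f_u(VU_u)\le f_u(W_u)+\varepsilon$. Furthermore,
\[
\E\,\widehat\Loss\ \le\ \min_{W\in\Wmax(R)}\Loss(W)+2\varepsilon .
\]
\end{theorem}

In particular, one pass in dimension $O(r\tau^2\log^5M/\varepsilon^2)$ competes with the best model of rank $r$ whose scores lie in $[-\tau,\tau]$. No minimum number of users, or of clicks per user, is required.

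\section{Lower Bounds}\label{sec:lower}

The results of this section hold for all sequential learners, with unlimited time and memory. The sequences are drawn at random before the learner starts.

\paragraph{Norm.} The first result shows that the overhead of Theorem~\ref{thm:main} cannot be improved.

\begin{theorem}\label{thm:norm}
Let $n\ge15$ be an integer.
\begin{enumerate}
\item[(a)] For $M=2n^2$ there is a random sequence of $N=\mathrm{poly}(M)$ least-squares losses, with $f_u(0)\le1$, that has two properties. All the losses vanish on a model of dimension $2$ with unit item vectors and $\frac1N\sum_u\|U_u^*\|^2\le2$. Every sequential learner with $\|V\|_F^2\le2M$ and $\max_u\|U_u\|\le(\ln n)/120$ has $\E\,\widehat\Loss\ge1/128$.
\item[(b)] Let $J\ge1$ be an integer, $M=2Jn^2$ and $\varepsilon=1/(512J)$. Suppose that a sequential learner guarantees, on all least-squares sequences, properties (i) and (ii) and at most $\varepsilon N$ exceptions for each $W\in\Wavg(32)$. Then
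\[
\rho>\frac{\sqrt J\,\ln n}{120}=\Omega\Bigl(\frac{\log(\varepsilon M)}{\sqrt\varepsilon}\Bigr).
\]
\end{enumerate}
\end{theorem}

The construction reveals a sign vector block by block. This alone would be harmless, because the learner can set an item vector once its sign is known. We therefore let each user also demand that a signed sum of the scores of \emph{future} items equal the mean score of some reference items. A batch learner meets this demand with one extra user coordinate. A sequential learner cannot know the value of that coordinate in time, and is forced to represent a triangular pattern.

\paragraph{Dimension.} The second result shows that a sequential learner needs more dimensions than a batch learner.

\begin{theorem}\label{thm:rank}
For each $M$ there are two random sequences of $\mathrm{poly}(M)$ users with the following properties.
\begin{enumerate}
\item[(a)] The first has losses of the form \eqref{eq:rank}, and a model of dimension $1$ with entries $\pm1$ orders all its pairs correctly. Every sequential learner of dimension $o(\log M/\log\log M)$ fails to order strictly an expected fraction at least $\frac12-o(1)$ of the pairs, on average over the users.
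\item[(b)] The second has least-squares losses that all vanish on a model of dimension $1$. Every sequential learner of dimension $k<M$ has $\widehat\Loss>0$ almost surely.
\end{enumerate}
\end{theorem}

Part (a) applies to one pass of \SO, for any step sizes and thresholds. It does not contradict \cite{saros}, where users are i.i.d.\ and the loss is assumed convex in the parameters. Part (b) is tight, since $V=I_M$ fits every user.

\section{Conclusion}\label{sec:conclusion}

We have determined the cost in norm of training a factorized model user by user with convex losses: it is logarithmic in the number of items. In the worst case, retraining the item vectors gains only a constant factor over appending coordinates to them. For the logistic ranking loss, on a sequence fixed in advance, polylogarithmic dimension suffices to approach the global minimum over a max-norm ball, and constant dimension does not.

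Three limitations remain. The logarithmic overhead is proved optimal for least-squares losses, not for the loss \eqref{eq:rank}, for which the required dimension lies between $\log M/\log\log M$ and $\log^5M$. Our guarantees concern the losses given to the learner, and we do not study held-out clicks. Finally, each round computes the square root of a matrix of order at least $M$, and we report no experiments. Obtaining these guarantees at the cost of a gradient step is open.

\appendix
\section{Proofs}

Table~\ref{tab:notation} collects the notation of the upper bounds. We first prove two technical lemmas, and then the four theorems in order.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
$\rho$, $R$ & bounds on the user norms of the learner and of the comparator\\\hline
$m$, $c$ & rounds per user and budget per round; $mc=M/N$ and $c\le1$\\\hline
$K=VV^\top$ & Gram matrix of the current item vectors\\\hline
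$g$, $h$ & gradient and normalized gradient of a round\\\hline
$z=K^{1/2}h$ & column appended in a round
\end{tabular}
\caption{Notation for the upper bounds.}\label{tab:notation}
\end{table}

\begin{lemma}\label{lem:potential}
Let $h_1,\dots,h_T\in\R^q$ have norm at most $1$. Let $K_0=I_q$, $z_t=K_{t-1}^{1/2}h_t$ and $K_t=K_{t-1}+z_tz_t^\top$. If $\|K_T\|\le\kappa$, then
\[
\Bigl\|\sum_th_th_t^\top\Bigr\|\le\tfrac12\,\ln\kappa\,\ln(256q^2\kappa).
\]
\end{lemma}

\begin{Proof}
Set $\lambda_0=1/(16q)$, $\lambda_1=16q\kappa$ and
\[
\varphi(x)=\frac1\pi\int_{\lambda_0}^{\lambda_1}\frac{\sqrt x}{x+\lambda}\frac{d\lambda}{\sqrt\lambda}
=1-\frac2\pi\Bigl(\arctan\sqrt{x/\lambda_1}+\arctan\sqrt{\lambda_0/x}\Bigr).
\]
For $x\in[1,\kappa]$ we have $|1-\varphi(x)|\le1/(\pi\sqrt q)$. Let $H$ be the matrix with rows $h_t$, and $H'$ the matrix with rows $\varphi(K_{t-1})h_t$. The spectrum of each $K_t$ lies in $[1,\kappa]$, so
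\begin{equation}\label{eq:HH}
\|H-H'\|\le\|H-H'\|_F\le\frac{\|H\|_F}{\pi\sqrt q}\le\frac{\|H\|}\pi .
\end{equation}
Fix a unit vector $v$, and write $Q_t=(K_t+\lambda I)^{-1}$. By Cauchy--Schwarz,
\[
\bigl(v^\top\varphi(K_{t-1})h_t\bigr)^2
=\frac1{\pi^2}\Bigl(\int_{\lambda_0}^{\lambda_1}v^\top Q_{t-1}z_t\,\frac{d\lambda}{\sqrt\lambda}\Bigr)^2
\le\frac{\ln(\lambda_1/\lambda_0)}{\pi^2}\int_0^\infty(v^\top Q_{t-1}z_t)^2\,d\lambda .
\]
Since $z_t^\top Q_{t-1}z_t\le\|h_t\|^2\le1$, the Sherman--Morrison formula gives
\[
(v^\top Q_{t-1}z_t)^2\le2\,v^\top(Q_{t-1}-Q_t)v .
\]
The sum over $t$ telescopes, and $\int_0^\infty(Q_0-Q_T)\,d\lambda=\ln K_T$. Hence $\|H'\|^2\le\frac2{\pi^2}\ln\kappa\,\ln(256q^2\kappa)$. By \eqref{eq:HH}, $\|H\|\le\frac\pi{\pi-1}\|H'\|$. The claim follows because $2/(\pi-1)^2<1/2$.
\end{Proof}

To treat both upper bounds together, we consider a \emph{generalized run} of \FR. The matrix $V$ has $q$ rows and starts at $I_q$, while $m$ and $c$ are unchanged. Each round comes with a matrix $A\in\R^{M\times q}$ of rank $M$. The round minimizes $f_u(AVU)$ and sets $g=A^\top\nabla f_u(AVU)$. Let $\hat w_u$ be the score vector $AVU$ of the best round of user $u$. The algorithm itself is the case $q=M$, $A=I_M$.

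\begin{lemma}\label{lem:run}
Under Assumption~\ref{asm}, in a generalized run the appended columns have total squared norm at most $M$, and $f_u(\hat w_u)\le f_u(0)$ for all $u$. Moreover, let $W_u=V^*U^*_u$ with $\|U_u^*\|\le R$, and let $Y$ satisfy $AY=V^*$ in every round. Then
\[
\#\{u:f_u(\hat w_u)>f_u(W_u)\}\le\alpha_q\,\frac{R^2}{\rho^2}\,\frac{\|Y\|_F^2}M\,N,
\qquad \alpha_q=\tfrac12\ln(2M)\ln(512q^2M).
\]
\end{lemma}

\begin{Proof}
We always have $K\succeq I$. So $h$ is well defined when $g\ne0$, and $\|h\|^2\le c\le1$. Each appended column has squared norm $\|V^\top h\|^2=c$, and these sum to at most $Nmc=M$. Thus $\|K\|\le1+M\le2M$, and Lemma~\ref{lem:potential} gives $\|\sum hh^\top\|\le\alpha_q$, where the sum is over all rounds. The bound $f_u(\hat w_u)\le f_u(0)$ holds because $U=0$ is feasible.

Let $u$ satisfy $f_u(\hat w_u)>f_u(W_u)$. Then $f_u(AVU)>f_u(W_u)$ in each round of $u$. In particular $g\neq0$, so all $m$ rounds append a column. First-order optimality of $U$ on the ball gives $\langle g,VU\rangle=-\rho\|V^\top g\|$. By convexity,
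\[
0>f_u(W_u)-f_u(AVU)\ge\langle g,\,YU_u^*-VU\rangle\ge-R\|Y^\top g\|+\rho\|V^\top g\| .
\]
Therefore $\|Y^\top h\|^2\ge c\rho^2/R^2$ in each of these rounds. Such a user contributes at least $M\rho^2/(NR^2)$ to $\sum\|Y^\top h\|^2$, and this sum is at most $\alpha_q\|Y\|_F^2$.
\end{Proof}

\begin{Proof}[ of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:run} with $A=I_M$ and $Y=V^*$. Later columns do not affect user $u$, so the final scores are $VU_u=\hat w_u$. This gives (i) and (ii). For $M\ge2$ we have $512M^3\le(2M)^6$, so $\alpha_M\le3\ln^2(2M)$. This gives (iii).
\end{Proof}

\begin{Proof}[ of Theorem~\ref{thm:dim}]
We first bound the norm of every item vector, and then project.

\emph{Step 1: versions of an item.} We use a generalized run with $\rho^2=12R^2\ln^2(2M)/\varepsilon$. Its rows are indexed by the \emph{versions} $(i,l)\in[M]\times\{0,\dots,D\}$, so $q=M(D+1)\le2M^2$. The \emph{load} of a version is the sum of the squares of the entries appended to its row. Item $i$ has a level $l_i$, initially $0$, and $(i,l_i)$ is its current version. Row $i$ of $A$ has the single non-zero entry $2^{-l_i/2}$, in position $(i,l_i)$. After each round, as long as some current version $(i,l_i)$ has load at least $2^{l_i}$, we \emph{promote} item $i$ by increasing $l_i$ by one.

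The total load is at most $M$, so at all times
\begin{equation}\label{eq:levels}
\sum_i(2^{l_i}-1)=\sum_i\sum_{l<l_i}2^l\le M .
\end{equation}
Hence no level exceeds $D$, and there are at most $M$ promotions.

Let $W\in\Wmax(R)$. Define row $(i,l)$ of $Y$ to be $2^{l/2}V_i^*$ if $l$ is at most the final level of $i$, and $0$ otherwise. Then $AY=V^*$ in every round. By \eqref{eq:levels}, $\|Y\|_F^2\le\sum_i(2^{l_i+1}-1)\le3M$. Also $512q^2M\le(2M)^8$, so $\alpha_q\le4\ln^2(2M)$. By Lemma~\ref{lem:run}, all but $\varepsilon N$ users have $f_u(\hat w_u)\le f_u(W_u)$, and every user has $f_u(\hat w_u)\le\ln2$.

\emph{Step 2: one vector per item.} The \emph{epoch} of a round is the number of promotions that precede it. It lies in $\{0,\dots,2^D-1\}$. The epochs in which $(i,l)$ is current form an interval $I_{i,l}$.

For an epoch $e$, let $a_e$ be the indicator vector of the $D+1$ dyadic intervals that contain $e$. For an interval $I$, let $b_I$ be the indicator vector of a partition of $I$ into at most $2D$ dyadic intervals. Then $\langle a_e,b_I\rangle$ equals $1$ if $e\in I$, and $0$ otherwise.

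Let $x_{i,l}$ be $2^{-l/2}$ times row $(i,l)$ of $V$, taken at the start of the last round in which this version is current. Set $x_{i,l}=0$ if there is no such round. Its load is then below $2^l$, so $\|x_{i,l}\|^2\le2^{-l}(1+2^l)\le2$. Let $e(u)$ be the epoch of the best round of user $u$, and define
\[
U'_u=U_u\otimes a_{e(u)},\qquad V'_i=\sum_lx_{i,l}\otimes b_{I_{i,l}} .
\]
Only the version that is current in epoch $e(u)$ contributes to $\langle V_i',U_u'\rangle$. Since $U_u$ vanishes on all later columns, $\langle V'_i,U'_u\rangle=(\hat w_u)_i$. For fixed $i$, the vectors $b_{I_{i,l}}$ have disjoint supports. Therefore
\[
\|U'_u\|^2\le(D+1)\rho^2,\qquad\|V'_i\|^2\le4D(D+1).
\]
The vector $U'_u$ is known as soon as user $u$ has been processed.

\emph{Step 3: projection.} Let $\Omega$ have $k$ rows and independent $\mathcal N(0,1/k)$ entries. The learner outputs $\Omega U'_u$ for each user, and $\Omega V_i'$ for each item at the end. The sequence is fixed in advance, so $U'$ and $V'$ do not depend on $\Omega$.

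For fixed $x$ and $y$, the variable $X=\langle\Omega x,\Omega y\rangle$ has mean $\langle x,y\rangle$ and variance at most $2\|x\|^2\|y\|^2/k$. The function $\ell(t)=\ln(1+e^{-t})$ has $\ell''\le1/4$, so $\E\,\ell(X)\le\ell(\E X)+\mathrm{Var}(X)/8$. Take $x=U'_u$ and $y=V'_i-V'_{i'}$. The expected loss of user $u$ is then at most
\[
f_u(\hat w_u)+4D(D+1)^2\rho^2/k\le f_u(\hat w_u)+\varepsilon .
\]
With Step 1, this proves the first claim. The losses are non-negative, so averaging gives $\E\,\widehat\Loss\le\Loss(W)+\varepsilon\ln2+\varepsilon$.
\end{Proof}

\begin{Proof}[ of Theorem~\ref{thm:norm}]
For $t,\tau\in[n]$ let $\eta_{t\tau}=1/(t-\tau+\frac12)$. This is a section of the Toeplitz operator with symbol $i\pi e^{-i\theta/2}$ on $(0,2\pi)$, so $\|\eta\|\le\pi$. Let $\Lambda=2+\ln(2n)$. Since $n\ge15$, we have $\ln n\le\Lambda\le\min\{2\ln n,n\}$. Comparison with integrals gives
\begin{equation}\label{eq:hilbert}
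\ln t\le\sum_{\tau\le t}\eta_{t\tau}\le\Lambda,\qquad\sum_{\tau>t}|\eta_{t\tau}|\le\Lambda .
\end{equation}

\emph{The sequence.} There are $n$ blocks of $n$ items, and $n^2$ further reference items. Each block item $j$ has an independent uniform sign $s_j$, and $\tau(j)$ denotes its block. We write $\bar w$ for the mean of $w$ over the reference items. Set
\[
p_{tj}=\frac{|\eta_{t\tau(j)}|}{\Lambda n}\le\frac2{\Lambda n}.
\]
Fix a multiset $\mathcal X\subseteq\{\pm1\}^{n^2}$ of polynomial size whose coordinates are uniform and $4$-wise independent \cite{abi}. We write $\E_x$ for the average over $\mathcal X$.

Users arrive in stages $t=1,\dots,n$, with one user $(t,x)$ for each $x\in\mathcal X$. The loss of this user is
\[
f_{t,x}(w)=\sum_{\tau(j)\le t}p_{tj}(w_j-s_j)^2+r_{t,x}(w)^2,\qquad
r_{t,x}(w)=\sum_{\tau(j)>t}\sqrt{p_{tj}}\,x_jw_j-\bar w .
\]
Let $\xi_{t,x}=\sum_{\tau(j)>t}\sqrt{p_{tj}}\,x_js_j$. By \eqref{eq:hilbert}, $f_{t,x}(0)\le1$ and $\E_x\xi_{t,x}^2\le1$. All losses vanish if block item $j$ has vector $(s_j,0)$, the reference items have vector $(0,1)$, and $U^*_{t,x}=(1,\xi_{t,x})$.

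\emph{A test statistic.} Consider a learner with $\|U_{t,x}\|\le\rho$. With $w=VU_{t,x}$, define
\[
S=\frac1n\sum_t\E_x\Bigl[\sum_{\tau(j)\le t}p_{tj}s_jw_j-\xi_{t,x}\,r_{t,x}(w)\Bigr].
\]
Write $s_jw_j=1+s_j(w_j-s_j)$. By Cauchy--Schwarz, \eqref{eq:hilbert} and $n!\ge n^{n/2}$,
\begin{equation}\label{eq:Slow}
S\ge\frac{\ln n!}{n\Lambda}-\sqrt{2\widehat\Loss}\ge\frac14-\sqrt{2\widehat\Loss}.
\end{equation}
To bound $S$ from above, set
\[
\bar U_t=\E_xU_{t,x},\qquad\hat U_t(j)=\E_x[x_jU_{t,x}],\qquad\hat U_t(j,j')=\E_x[x_jx_{j'}U_{t,x}].
\]
We expand $\xi_{t,x}r_{t,x}$, using $x_j^2=1$ and the fact that $\eta_{t\tau}<0$ exactly when $\tau>t$. This gives
\[
S=\Bigl\langle V,\ Z+\frac1n\sum_t(Z'_t+Z''_t)\Bigr\rangle ,
\]
where the non-zero rows of the three matrices are as follows.
\begin{itemize}
\item For a block item $j$, row $j$ of $Z$ is $\dfrac{s_j}{\Lambda n^2}\sum_t\eta_{t\tau(j)}\bar U_t$.
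\item For $\tau(j)>t$, row $j$ of $Z'_t$ is $-\sum_{j'\ne j,\ \tau(j')>t}\sqrt{p_{tj}p_{tj'}}\,s_{j'}\hat U_t(j,j')$.
\item Each reference row of $Z_t''$ is $n^{-2}\sum_{\tau(j)>t}\sqrt{p_{tj}}\,s_j\hat U_t(j)$.
\end{itemize}
From $\|\eta\|\le\pi$ we get $\|Z\|_F\le\pi\rho/(\Lambda n)$.

The vectors $U_{t,x}$ are frozen at stage $t$, so they are independent of the signs $s_j$ with $\tau(j)>t$. Cross terms in $\|Z'_t\|_F^2$ and $\|Z''_t\|_F^2$ therefore vanish in expectation. The functions $x_j$ and $x_jx_{j'}$, for $j<j'$, are orthonormal on $\mathcal X$. Bessel's inequality then gives
\begin{align*}
\E\|Z'_t\|_F^2&\le\frac4{\Lambda^2n^2}\,\E\sum_{j\ne j'}\|\hat U_t(j,j')\|^2\le\frac{8\rho^2}{\Lambda^2n^2},\\
\E\|Z''_t\|_F^2&\le\frac2{\Lambda n^3}\,\E\sum_j\|\hat U_t(j)\|^2\le\frac{2\rho^2}{\Lambda^2n^2}.
\end{align*}
We have $\pi+\sqrt8+\sqrt2<7.5$. By \eqref{eq:Slow} and the inequalities of Minkowski and Cauchy--Schwarz,
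\begin{equation}\label{eq:tradeoff}
\sqrt{2\,\E\widehat\Loss}\ \ge\ \frac14-\frac{7.5\,\rho}{n\ln n}\sqrt{\E\|V\|_F^2}.
\end{equation}
No restriction was placed on how $V$ depends on the data. If $\|V\|_F^2\le4n^2$ and $\rho\le(\ln n)/120$, the right-hand side is at least $1/8$. This proves (a).

\emph{Part (b).} Present $J$ independent copies of the sequence on disjoint sets of items, with every loss evaluated at $w/\sqrt J$. For some copy, the corresponding rows $V^\circ$ of $V$ satisfy $\E\|V^\circ\|_F^2\le2M/J=4n^2$. Suppose that $\rho\le\sqrt J(\ln n)/120$. Then \eqref{eq:tradeoff}, applied to $V^\circ/\sqrt J$, shows that the users of this copy have expected average loss at least $1/128$.

Now take the exact model of this copy, multiply its item vectors by $\sqrt J$, and give the zero vector to all other items and users. Also replace by zero each user vector of norm above $32$. By Markov's inequality, this affects at most a fraction $1/512$ of the copy. The resulting $W$ lies in $\Wavg(32)$, and its $\varepsilon N$ exceptions make up at most another $1/512$ of the copy. By (ii), all these users have loss at most $1$, and the rest of the copy has loss $0$. The average loss of the copy is thus at most $1/256$, a contradiction.
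\end{Proof}

\begin{Proof}[ of Theorem~\ref{thm:rank}(a)]
We use two standard facts. Warren's bound states that $P\ge v$ real polynomials of degree at most $\delta$ in $v$ variables have at most $(8e\delta P/v)^v$ sign patterns in $\{-,0,+\}^P$ (see \cite{gj}). Massart's lemma states that, for a finite set $\mathcal A\subseteq[-1,1]^b$ and independent uniform signs $\xi_i$,
\begin{equation}\label{eq:massart}
\E\max_{a\in\mathcal A}\Bigl|\frac1b\sum_i\xi_ia_i\Bigr|\le\sqrt{\frac{2\ln(2|\mathcal A|)}b}.
\end{equation}

\emph{The sequence.} Let $d$ be the largest integer with $2d^{6d}\le M$, so that $d=\Theta(\log M/\log\log M)$. We may assume $k\le d$. Take a complete tree of height $d$ with $b=d^6$ children per internal node. Give each node $x$ an independent uniform sign $\sigma_x$, and each leaf $j$ two items $j^+$ and $j^-$.

A node $x$ of height $l\ge1$ is represented by $b^l$ identical users. For every leaf $j$ below $x$, they click $j^+$ and skip $j^-$ if $\sigma_x\sigma_j=1$, and do the opposite otherwise. Their pairs have equal weights. Users arrive by increasing height. The model $U_x^*=\sigma_x$, $V^*_{j^\pm}=\pm\sigma_j$ orders every pair correctly.

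For the analysis, choose one user of each node at random, and call its vector $U_x$. For a leaf with ancestors $x_1,\dots,x_d$, let $U_l=U_{x_l}$ and $\xi_l=\sigma_{x_l}\sigma_{x_{l+1}}$. Define
\[
\Phi(U_1,\dots,U_d;\xi_1,\dots,\xi_{d-1})=\min_{\theta\in\R^k}\frac1d\,\#\{l:\ \xi_1\cdots\xi_{l-1}\langle U_l,\theta\rangle\le0\}.
\]
Every height has the same number of users. Taking $\theta=\sigma_j\sigma_{x_1}(V_{j^+}-V_{j^-})$ shows that the expected error is at least the expected average of $\Phi$ over the leaves.

By Gordan's theorem, a system of strict homogeneous linear inequalities is infeasible exactly when some minimal dependent subset of its vectors has a positive dependence. By Cramer's rule, this is decided by the signs of minors. So $\Phi$ depends only on the $\xi_l$ and on the signs of the at most $4^d$ minors of the matrix with rows $U_l$.

\emph{Replacing the signs.} For $l=1,\dots,d-1$ in turn, we replace the argument $\xi_l$ of $\Phi$ by a fresh uniform sign, leaving the vectors unchanged. We claim that each step changes the expected average by $O(d^{-3/2})$.

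Fix a node $x$ of height $l+1$, and condition on all vectors of height at most $l$. These depend only on the learner's randomness and on products of signs along lower edges. So the values $\xi^{(1)},\dots,\xi^{(b)}$ of $\xi_l$ at the children of $x$ are still independent and uniform. The remaining arguments
\[
\zeta=(U_{l+1},\dots,U_d,\ \xi_{l+1},\dots,\xi_{d-1})
\]
may depend on these values, but they are common to all the leaves below $x$.

Let $\Delta_i(\zeta)$ be half the difference of $\Phi$ between $\xi_l=1$ and $\xi_l=-1$. We average it over the leaves below child $i$ and over the fresh signs already introduced. The change of the average below $x$ is at most
\[
\sup_\zeta\Bigl|\frac1b\sum_i\xi^{(i)}\Delta_i(\zeta)\Bigr| .
\]
By Jensen's inequality, it suffices to bound the expectation of this supremum with one fixed leaf below each child and fixed fresh signs. The vector $(\Delta_i(\zeta))_i$ is then determined by at most $d$ signs and by the sign pattern of at most $b4^d$ polynomials. These have degree at most $d$ in at most $d^2$ variables. By Warren's bound the vector takes $e^{O(d^3)}$ values, and \eqref{eq:massart} proves the claim. The total change is $O(d^{-1/2})$.

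\emph{Conclusion.} Once all signs are fresh, the labels $\xi_1\cdots\xi_{l-1}$ are independent of the vectors. They are uniform up to a global sign, which $\theta$ absorbs. By Sauer's lemma, homogeneous halfspaces of $\R^k$ induce at most $(ed/k)^k$ labelings of $d$ points. Applying \eqref{eq:massart} once more, the expected error is at least
\[
\frac12-\sqrt{\frac{\ln2+k\ln(ed/k)}{2d}}-O(d^{-1/2}).
\]
This is $\frac12-o(1)$ when $k=o(d)$.
\end{Proof}

\begin{Proof}[ of Theorem~\ref{thm:rank}(b)]
Let $\gamma_1,\dots,\gamma_{M-1}$ be independent and uniform on $[1,2]$. Define the subspaces
\[
E_t=\{w\in\R^M:\ w_{j+1}=\gamma_jw_j\text{ for all }j<t\},\qquad E_1\supset E_2\supset\dots\supset E_M .
\]
Stage $t\in[M-1]$ has one user $(t,a)$ for each $a\in[M]$, with loss
\[
\sum_{j<t}(w_{j+1}-\gamma_jw_j)^2+(w_{t+1}+aw_t-1)^2 .
\]
A last user has loss $\sum_{j<M}(w_{j+1}-\gamma_jw_j)^2+(w_1-1)^2$. The line $E_M$ is spanned by a positive vector, and each loss vanishes on a multiple of it.

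Let $k<M$. The $M\times k$ matrix with rows $U_{t,a}$ is chosen independently of $\gamma_t$. By the Cauchy determinant, the vectors $(1/(\gamma+a))_{a\in[M]}$ for any $M$ distinct values $\gamma\in[1,2]$ are linearly independent. So at most $k$ such vectors lie in the column space of that matrix. Almost surely, for every $t$, the vector with $\gamma=\gamma_t$ does not.

On this event, suppose that $\widehat\Loss=0$. Then all score vectors of stage $t$ lie in $E_t$. If they all lay in $E_{t+1}$, we would have $\langle V_t,U_{t,a}\rangle=1/(\gamma_t+a)$ for every $a$, which we have just excluded. Hence each set $E_t\setminus E_{t+1}$ contains a score vector, and the last user supplies a non-zero score vector in $E_M$. These $M$ vectors are linearly independent and lie in the column space of $V$. This contradicts $k<M$.
\end{Proof}

\end{document}
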